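# Minimax Generalization Bounds for Continuous Treatments: Infinitely Many Counterfactual Domains at the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much selection bias costs when estimating the average dose-response function (ADRF). A continuous treatment creates infinitely many counterfactual subpopulations, and Wang et al. [1] proposed to connect them by assuming that they shift smoothly with the dose. We determine what such a shift makes possible for general hypothesis classes. In our model the propensity score is restricted only as a function of the dose, and the individual response only as a function of the covariates, so neither needs to be learnable. We construct bounded, outcome-free weights whose imbalance in an Integral Probability Metric (IPM) is controlled by a new entropy integral. If the outcome class, the shift class and the class of ADRFs have entropy exponents $p$, $r$ and $s$, the resulting squared error is $n^{-2/\max\{p,\,2+r,\,2+s\}}$ up to logarithms, and this exponent cannot be improved. When $r\le s$, the rate is minimax for every nondegenerate triple of convex classes, and it equals the error of a randomized trial plus the error of an observational study with a *binary* treatment.

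## 1 Introduction

Estimating the effect of a dose from observational data requires correcting for selection bias, since units that receive different doses have different covariates. With a binary treatment there are two subpopulations, which can be balanced in an IPM [3]. With a continuous treatment there is one subpopulation per dose, and each is observed at most once. Inverse weighting by the generalized propensity score (GPS) [2] would balance all of them, but the GPS is a conditional density and is often out of reach.

Wang et al. [1] approached this difficulty through re-weighting. They bound the ADRF error by a re-weighted factual loss and the largest IPM distance to a counterfactual subpopulation. They then assume that the subpopulations shift smoothly, so that nearby doses can be pooled. Their bound does not yield a rate: by the triangle inequality, its IPM term is at least half the diameter of the family of subpopulations, whatever the weights. The question behind their work thus remains: *do infinitely many counterfactual subpopulations cost more than one?*

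Pooling suggests that they do. A window of width $\delta$ contains about $n\delta$ units, and balancing a rich class on that few units is polynomially worse than balancing it on $n$. We show that this loss can be avoided. Fine features of the covariates are numerous but have small amplitude, so they only need balancing at a coarse resolution in the dose. Coarse features need a fine resolution, but there are few of them. Treating each scale separately gives

$$
\text{imbalance}\ \lesssim\ \int_0^1 \varepsilon_{\mathcal D}\!\left(\frac{n}{H_n(\gamma)}\right)d\gamma
$$

up to logarithms. Here $H_n(\gamma)$ is the entropy of the outcome class, and $\varepsilon_{\mathcal D}(m)$ is the rate for learning a *single* dose distribution from $m$ observations. For a binary treatment $\varepsilon_{\mathcal D}(m)\approx m^{-1/2}$, and the formula becomes Dudley's integral [16].

The paper makes three contributions: (1) we prove this bound for an arbitrary treatment space, an arbitrary bounded outcome class and an arbitrary convex shift class; (2) we turn it into a finite-sample guarantee for the ADRF that requires no nuisance function to be estimable; (3) we prove matching lower bounds, and show that without the shift assumption continuous treatments are polynomially harder, even if all individual dose-response curves are smooth.

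## 2 Related Work

Doubly robust estimators of the ADRF [4, 5] and their neural counterparts [6, 7] reach the rate of a randomized trial when the product of two nuisance errors is small. Bonvini and Kennedy [5] improve on this with higher-order corrections, for nuisances that are Hölder smooth in the covariates. In our model both nuisance errors can be of constant order.

Balancing methods [8, 9] avoid the GPS by making the observed treatments and covariates look independent. For instance, Sengupta and Imai [9] balance a fixed basis within dose bins. Kim and Wang [10] obtain the randomized-trial rate without a GPS model when the outcome regression lies in a reproducing kernel Hilbert space with a bounded kernel. Their method is computationally efficient and has sharp dependence on overlap, and we claim neither property. Using regularity of the assignment in the dose, we instead cover arbitrary classes, including non-Donsker ones, and locate the point at which the randomized-trial rate is lost. Appendix A discusses the sources of our techniques.

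## 3 Problem Formulation

We observe $n\ge3$ i.i.d. units $(X_i,T_i,Y_i)$ with $|Y_i|\le1$. The covariates lie in a measurable space $\mathcal X$ and have an arbitrary distribution. The treatment lies in a known probability space $(\mathcal T,\nu)$, such as $[0,1]^q$ with the uniform measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and $\pi(t|x)$ for the density of $T$ given $X=x$.

The individual dose-response function is $\mu(t,x)=\mathbb E[Y^t|X=x]$, and the ADRF is $\theta(t)=\mathbb E\mu(t,X)$. The error of an estimator is $\mathrm{EMSE}=\|\hat\theta-\theta\|^2$.

**Assumption 1** *(Unconfoundedness).* $\mu(t,x)=\mathbb E[Y|T=t,X=x]$.

**Assumption 2** *(Overlap).* $1/B\le\pi(t|x)\le B$ for a constant $B\ge2$.

Under overlap, our EMSE is within a factor $B$ of the one in [1], which averages over the law of $T$.

**Assumption 3** *(Shift).* For every $x$, $\pi(\cdot|x)\in\mathcal D$, where $\mathcal D$ is a convex set of densities with values in $[1/B,B]$ that is totally bounded in $L^2(\nu)$.

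The dependence of $\pi$ on $x$ is unrestricted. The main example is a set of uniformly Lipschitz densities. This is the kind of regularity that Wang et al. invoke to justify their Lipschitz condition on the IPM between subpopulations. It is stronger than that condition, which it implies for every bounded test class.

**Assumption 4** *(Hypothesis classes).* For every $t$, $\mu(t,\cdot)\in\mathcal H$, and $\theta\in\Theta$.

Both classes consist of functions with values in $[-1,1]$. The individual curves $\mu(\cdot,x)$ need not even be continuous. For measurability, we assume that each member of $\mathcal H$ is the pointwise limit of a sequence from a fixed countable subclass. The three classes are known, and $\mathcal R_n$ denotes the minimax value of $\mathbb E[\mathrm{EMSE}]$ under Assumptions 1–4.

**Complexity measures.** For $\mathcal K\subset L^2(\nu)$, let $N(\mathcal K,\eta)$ be the size of a smallest $\eta$-net contained in $\mathcal K$, and put

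$$
\varepsilon_{\mathcal K}(m)=\inf\big(\{\eta\in(0,1]:\ 1+\log N(\mathcal K,\eta)\le m\eta^2\}\cup\{1\}\big).
$$

Let $H_n(\gamma)$ be the supremum over $x_1,\dots,x_n$ of the log covering number of $\{(f(x_i))_{i\le n}:f\in\mathcal H\}$ at radius $\gamma$ in $\ell_\infty$.

The fat-shattering dimension $\mathrm{fat}(\gamma)$ is the largest $K$ for which there are points $x_k$ and levels $c_k$, $k\le K$, such that every sign vector $\sigma$ admits an $f\in\mathcal H$ with $\sigma_k(f(x_k)-c_k)\ge\gamma$ for all $k$. Alon et al. [13] proved that, for absolute constants $c,C>0$,

$$
H_n(\gamma)\le C\,(1+\mathrm{fat}(c\gamma))\log^2(en/\gamma).\tag{1}
$$

Constants hidden in $\lesssim$ depend only on $B$. In statements about polynomial rates they may also depend on the classes.

## 4 Theoretical Analyses and Algorithm

We first reduce the ADRF error to an IPM imbalance, and then bound the imbalance. The proofs are in Appendix B.

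### 4.1 From imbalance to ADRF error

A *weighting rule* chooses for each unit $i$ a function $w_i:\mathcal T\to[1/B,B]$, using all the covariates $X_1,\dots,X_n$ and the earlier treatments $T_{<i}$. The unit receives the weight $W_i=w_i(T_i)$. Because $w_i$ is fixed before $T_i$ is read, the re-weighted subpopulation at dose $t$ is described by

$$
P_t^w=\frac1n\sum_{i=1}^n w_i(t)\,\pi(t|X_i)\,\delta_{X_i}.
$$

Its distance from the empirical covariate distribution $P_n$ is

$$
\Delta_w(t)=\mathrm{IPM}_{\mathcal H}(P_t^w,P_n)=\sup_{f\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\big(w_i(t)\pi(t|X_i)-1\big)f(X_i)\Big|.\tag{2}
$$

Let $\mathcal N_\Theta$ be a smallest $2\varepsilon_\Theta(n)$-net of $\Theta$, and define

$$
\hat\theta\in\arg\min_{g\in\mathcal N_\Theta}\Big\{\|g\|^2-\frac2n\sum_{i=1}^nW_iY_i\,g(T_i)\Big\}.\tag{3}
$$

**Theorem 1.** *Under Assumptions 1, 2 and 4, every weighting rule satisfies*
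$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\varepsilon_\Theta(n)^2+\mathbb E\|\Delta_w\|^2.$$

### 4.2 Balancing all subpopulations

The imbalance (2) involves the unknown GPS. Each of the $n$ unrelated densities $\pi(\cdot|X_i)$ is sampled only once, yet the imbalance can be made small. Let $\varphi(\eta)=\eta\log(e/\eta)$ and

$$
\mathcal I_n(\mathcal H,\mathcal D)=\int_0^1\varphi\!\left(\varepsilon_{\mathcal D}\Big(\frac{n}{H_n(\gamma)+\log n}\Big)\right)d\gamma .
$$

**Theorem 2.** *There is a weighting rule, depending only on $n$, $B$, $\mathcal H$ and $\mathcal D$, such that every distribution satisfying Assumptions 2 and 3 has*
$$\mathbb E\|\Delta_w\|^2\lesssim\mathcal I_n(\mathcal H,\mathcal D)^2.$$

The idea is as follows. By minimax duality, we may suppose that the densities are drawn from a known prior and weight each unit by its inverse predictive density. A large imbalance would mean that the worst test function at each dose is correlated with the prediction errors. Since $\mathcal D$ is small, much of this correlation is visible once the worst test function is revealed at a few random doses. A short message would then substantially improve the prediction of the treatments, which the chain rule for information forbids.

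### 4.3 Generalization bound for the ADRF

**Theorem 3.** *Under Assumptions 1–4, the estimator (3) with the weights of Theorem 2 satisfies*

$$
\mathbb E[\mathrm{EMSE}]\lesssim\varepsilon_\Theta(n)^2+\mathcal I_n(\mathcal H,\mathcal D)^2.
$$

*In particular, suppose that for some $p,r,s>0$ and all $\gamma,\eta\in(0,1]$,*

$$
\mathrm{fat}(\gamma)\lesssim\gamma^{-p},\qquad\log N(\mathcal D,\eta)\lesssim\eta^{-r},\qquad\log N(\Theta,\eta)\lesssim\eta^{-s}.\tag{4}
$$

*Then*

$$
\mathcal R_n\lesssim n^{-2/(2+s)}+n^{-2/\max\{p,\,2+r\}}\log^6n.\tag{5}
$$

The complexity of the covariates and the complexity of the treatment enter (5) through their maximum, whereas pooling nearby doses adds them.

Theorem 2 also gives a vanishing bound for the *marginal loss* of [1]. Let $\mathcal F$ be a finite set of predictors and $L$ a loss with values in $[0,1]$. Suppose that $l_{f,t}(x)=\mathbb E[L(Y,f(t,x))|T=t,X=x]$ belongs to a class $\mathcal G$ for all $f$ and $t$. With the weights built for $\mathcal G$,

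$$
\mathbb E\max_{f\in\mathcal F}\Big|\frac1n\sum_iW_iL(Y_i,f(T_i,X_i))-\int\mathbb E\,l_{f,t}(X)\,d\nu(t)\Big|\lesssim\mathcal I_n(\mathcal G,\mathcal D)+\sqrt{\frac{\log(2|\mathcal F|)}n}.
$$

Indeed, Azuma's inequality compares the weighted loss with $\int P_t^wl_{f,t}\,d\nu$, Theorem 2 replaces $P_t^w$ by $P_n$, and Hoeffding's inequality replaces $P_n$ by the law of $X$.

### 4.4 Proposed algorithm

**Algorithm 1.**

1. Choose a finite partition of $\mathcal T$ such that every $\pi\in\mathcal D$ is within $1/n$ of its cell-wise average. Record each treatment by its cell.
2. Round the vectors $(f(X_i))_{i\le n}$, for $f$ in the countable subclass of $\mathcal H$, toward zero to multiples of $1/n$. Call the resulting finite set $F$.
3. Over all tables $w_i(t;T_{<i})\in[1/B,B]$ indexed by cells, minimize
$$
\sup_{\pi_1,\dots,\pi_n}\ \mathbb E_{T_i\sim\pi_i}\int\max_{f\in F}\Big|\frac1n\sum_i\big(w_i(t;T_{<i})\pi_i(t)-1\big)f_i\Big|^2d\nu(t),\tag{6}
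$$
where the $\pi_i$ range over the cell-wise averages of members of $\mathcal D$, and the $T_i$ in the expectation are independent.
4. Evaluate the table at the observed treatments to obtain $W_i$, and output (3).

Step 3 is a finite-dimensional convex program that does not use the outcomes. Its size is exponential in $n$, so the guarantee is a statistical one.

## 5 Optimality

### 5.1 Minimax rates

Call $(\mathcal H,\mathcal D,\Theta)$ *nondegenerate* if

- $\mathcal H$ and $\Theta$ are convex and symmetric, and $1\in\mathcal H$;
- there are $\pi_0,\pi_1\in\mathcal D$ and $v\in\Theta$ with $\|v\|>0$ and $|v|\le|\pi_1-\pi_0|$.

The second condition says that the assignment is uncertain at some doses where the ADRF is also uncertain. Hölder classes satisfy both conditions.

**Theorem 4.** *For a nondegenerate triple and all sufficiently large $n$, every $\gamma$ with $\mathrm{fat}(\gamma)\ge256n$ satisfies*
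$$\mathcal R_n\gtrsim\frac{\gamma^2\|v\|^2}{\log^3n}.$$

**Corollary 1.** *Let the triple be nondegenerate and satisfy (4), with $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$ and $\log N(\Theta,\eta)\asymp\eta^{-s}$ as $\gamma,\eta\to0$. If $r\le s$ or $p\ge2+r$, then, up to logarithmic factors,*

$$
\mathcal R_n\asymp n^{-2/(2+s)}+n^{-2/p}.\tag{7}
$$

*If $\max\{p,2+r\}<2+s$, then $\mathcal R_n\asymp n^{-2/(2+s)}$ with no logarithmic factor.*

The first term of (7) is the minimax risk of a randomized trial. For $\mathcal T=\{0,1\}$, Theorems 3 and 4 and the parametric lower bound give the risk $n^{-1}+n^{-2/p}$ up to logarithms. So (7) answers the question of Section 1:

> If the shift class is no more complex than the class of ADRFs, the risk with a continuous treatment is the risk of a randomized trial plus the risk of an observational study with a binary treatment.

### 5.2 The role of the shift

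**Theorem 5.** *Let $\mathcal H$ be convex and symmetric, with $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$.*

*(a) For each $r>0$ there are classes on $\mathcal T=[0,1]$ with $\log N(\mathcal D,\eta)\lesssim\eta^{-r}$ and $\log N(\Theta,\eta)\lesssim\log^2(e/\eta)$ such that $\mathcal R_n\ge n^{-2/(2+r)-o(1)}$.*

*(b) Let $\mathcal T=[0,1]^q$ and drop Assumption 3. Even if $\theta$ and almost every curve $\mu(\cdot,X)$ lie in the unit $\beta$-Hölder ball, the minimax risk is at least $n^{-2/(p+q/\beta)-o(1)}$.*

By part (a) and Corollary 1, $2/\max\{p,2+r,2+s\}$ is the best exponent that follows from (4), for all $p,r,s>0$. This holds among all estimators, including those that learn their weights from the outcomes. Part (b) shows that smooth responses cannot substitute for a smooth shift.

### 5.3 Comparison on smoothness classes

Take $d$ covariates, $q$ treatment coordinates and isotropic smoothness $\beta$, so that $p=d/\beta$ and $s=q/\beta$. The table lists conditions for attaining the randomized-trial rate $n^{-2\beta/(2\beta+q)}$ up to logarithms.

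| Result | Assumption on the GPS | Condition |
|---|---|---|
| Kim and Wang [10], Sobolev outcome | overlap | $\beta>(d+q)/2$ is sufficient |
| Theorem 5(b) | overlap | $\beta\ge d/2$ is necessary |
| Corollary 1 | overlap, $\beta$-smooth in the dose only | $\beta\ge(d-q)/2$ is necessary and sufficient |

For a scalar dose and Lipschitz classes, the root mean squared error is $n^{-1/\max\{d,3\}}$ up to logarithms. Without the shift assumption, no estimator improves on the exponent $1/(d+1)$.

## 6 Conclusion

Regularity of the assignment in the dose lets bounded weights balance a continuum of subpopulations, even when the GPS cannot be learned. The resulting entropy integral gives the optimal exponent for the ADRF. Efficient computation of the weights, the exact logarithmic factors and the optimal dependence on overlap remain open.

## A Expanded Related Work

**Conditional distributions.** The closest precedent for the maximum in (5) is due to Tang, Lin and Yang [12]. They find the same transition when estimating Hölder conditional densities in Wasserstein distance. Their problem involves neither an inverse propensity score nor general classes.

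**Upper bound.** The requirement that (2) be small is a form of multiaccuracy [21]. Passing to a prior by duality and then counting information follows [17, 18]. Reducing correlations by conditioning on random coordinates is the idea of correlation rounding [19], and chaining was combined with mutual information in [20]. The new step is Lemma 2, which uses these ideas to trade the entropy of a class on $\mathcal X$ against the entropy of a class on $\mathcal T$.

**Lower bounds.** Theorem 4 adapts the moment-matching construction of Zeng et al. [11] for binary treatments and discrete covariates. We use explicit priors and add a correction that places the ADRF exactly in $\Theta$. Theorem 5 uses mixtures of local perturbations in the manner of [22].

## B Proofs

### B.1 Proof of Theorem 1

Define

$$
\bar\theta(t)=\frac1n\sum_iw_i(t)\pi(t|X_i)\mu(t,X_i),\qquad M(g)=\frac1n\sum_iW_iY_ig(T_i)-\langle\bar\theta,g\rangle .
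$$

Since $\mu(t,\cdot)\in\mathcal H$, we have $|\bar\theta(t)-P_n\mu(t,\cdot)|\le\Delta_w(t)$. Hence $\mathbb E\|\bar\theta-\theta\|^2\le2\mathbb E\|\Delta_w\|^2+2/n$.

Let $g_0\in\mathcal N_\Theta$ be nearest to $\theta$. The definition (3) gives

$$
\|\hat\theta-\bar\theta\|^2\le\|g_0-\bar\theta\|^2+2M(\hat\theta-g_0).
$$

For fixed $g$, $nM(g-g_0)$ is a sum of martingale differences for the filtration generated by $X_1,\dots,X_n$ and $(T_j,Y_j)_{j\le i}$. The differences are bounded by $4B$ and have conditional variances at most $B^3\|g-g_0\|^2$. By Bernstein's inequality for martingales and a union bound, with probability at least $1-2e^{-x}$,

$$
2|M(g-g_0)|\le\tfrac14\|g-g_0\|^2+C\,\frac{\log|\mathcal N_\Theta|+x}{n}\quad\text{for all }g\in\mathcal N_\Theta .
$$

Now use $\frac14\|\hat\theta-g_0\|^2\le\frac12\|\hat\theta-\bar\theta\|^2+\frac12\|g_0-\bar\theta\|^2$, rearrange, and integrate the tail:

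$$
\mathbb E\|\hat\theta-\bar\theta\|^2\lesssim\mathbb E\|g_0-\bar\theta\|^2+\frac{1+\log|\mathcal N_\Theta|}{n}.
$$

The claim follows because $\|g_0-\theta\|\le2\varepsilon_\Theta(n)$ and $1+\log|\mathcal N_\Theta|\le4n\varepsilon_\Theta(n)^2$. ∎

### B.2 Balance under a prior

In this subsection $\mathcal T$ is finite and $\nu$ has full support. The vector $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ has an arbitrary finitely supported law on $\mathcal D^n$. Given $\boldsymbol\pi$, the $T_i$ are independent with densities $\pi_i$. Put

$$\hat\pi_i=\mathbb E[\pi_i|T_{<i}].$$

By convexity, every conditional expectation of $\pi_i$ lies in $\mathcal D$. We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 1.** *Let $S$ be independent of $(\boldsymbol\pi,T_{1:n})$, and let $U$ be a finitely valued function of $(\boldsymbol\pi,T_{1:n},S)$. Then $\tilde\pi_i=\mathbb E[\pi_i|T_{<i},S,U]$ satisfies*
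$$\sum_i\mathbb E\|\tilde\pi_i-\hat\pi_i\|^2\le16B\,\mathrm{Ent}(U).$$

*Proof.* Let $q_i$ be the density of $T_i$ given $(\boldsymbol\pi,T_{<i},S,U)$. Then $\tilde q_i=\mathbb E[q_i|T_{<i},S,U]$ is its density given $(T_{<i},S,U)$. The chain rule gives

$$
\begin{aligned}
\sum_i\mathbb E\,\mathrm{KL}(q_i\|\pi_i)&=I(T_{1:n};U|\boldsymbol\pi,S)\le\mathrm{Ent}(U),\\
\sum_i\mathbb E\,\mathrm{KL}(\tilde q_i\|\hat\pi_i)&=I(T_{1:n};U|S)\le\mathrm{Ent}(U).
\end{aligned}
$$

By joint convexity, $\mathbb E\,\mathrm{KL}(\tilde q_i\|\tilde\pi_i)\le\mathbb E\,\mathrm{KL}(q_i\|\pi_i)$. Since $\|\sqrt f-\sqrt g\|^2\le\mathrm{KL}(f\|g)$ for densities, the triangle inequality through $\sqrt{\tilde q_i}$ yields

$$\sum_i\mathbb E\big\|\sqrt{\tilde\pi_i}-\sqrt{\hat\pi_i}\big\|^2\le4\,\mathrm{Ent}(U).$$

Finally, $(\sqrt{\tilde\pi_i}+\sqrt{\hat\pi_i})^2\le4B$. ∎

**Lemma 2.** *Let $\ell\ge\log n$, and let $A\subset[-1,1]^n$ have at most $\exp(2\ell)$ elements. Define*

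$$
\Delta_A(t)=\max_{g\in A}\Big|\frac1n\sum_i\Big(\frac{\pi_i(t)}{\hat\pi_i(t)}-1\Big)g_i\Big|.
$$

*Then $(\mathbb E\|\Delta_A\|^2)^{1/2}\lesssim\varphi(\varepsilon_{\mathcal D}(n/\ell))$.*

*Proof.* We have $\Delta_A\le B^2$, which settles the case $\varepsilon_{\mathcal D}(n/\ell)=1$. Otherwise, it suffices to prove the bound $C\varphi(\eta)$ for every $\eta\le1$ such that

$$
D:=n\eta^2/\ell\ \ge\ 1+\log N(\mathcal D,\eta).
$$

Such an $\eta$ is at least $n^{-1/2}$. Let $\mathcal N$ be a smallest $\eta$-net of $\mathcal D$. We abbreviate $\frac1n\sum_i\mathbb E$ by $\bar{\mathbb E}$.

*Step 1: linearization.* Let $g(t)\in A\cup(-A)$ attain $\Delta_A(t)$ without the absolute value. Put

$$
a(t)=\frac1n\Big\lfloor\frac{n\Delta_A(t)}{B^2}\Big\rfloor\in[0,1],\qquad\sigma^2=\mathbb E\|a\|^2,\qquad z_i(t)=\frac{a(t)g_i(t)}{\hat\pi_i(t)}.
$$

Since $\Delta_A\le B^2(a+1/n)$, it is enough to show that $\sigma\lesssim\varphi(\eta)$. We may therefore assume $\sigma^2\ge1/n$. We have $\mathbb E\|z_i\|^2\le B^2\sigma^2$ and

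$$
B^2\sigma^2\le\mathbb E\langle a,\Delta_A\rangle=\bar{\mathbb E}\langle\pi_i-\hat\pi_i,z_i\rangle.\tag{8}
$$

*Step 2: revealing the worst test function.* Let $S=(t_m,u_m)_{m\ge1}$ be i.i.d. from $\nu\otimes\mathrm{Unif}[0,1]$, independent of $(\boldsymbol\pi,T_{1:n})$. Set

$$
V_m=\begin{cases}(a(t_m),g(t_m))&\text{if }u_m<a(t_m)^2,\\ \emptyset&\text{otherwise.}\end{cases}
$$

Then $\mathbb P(V_m\ne\emptyset)=\sigma^2$, and $V_m$ takes at most $2n|A|$ values other than $\emptyset$. Thus

$$
\mathrm{Ent}(V_m)\le\sigma^2\log(e/\sigma^2)+\sigma^2\log(2n|A|)\le6\sigma^2\ell.
$$

Let $L=\lceil\log_2(1/\eta)\rceil$. For $0\le l\le L$, let $M_l=4^l\lceil D/\sigma^2\rceil$, let $\mathcal F_i^l$ be generated by $(T_{<i},S,V_1,\dots,V_{M_l})$, and put $\pi_i^l=\mathbb E[\pi_i|\mathcal F_i^l]$. Also put $\pi_i^{L+1}=\pi_i$.

By subadditivity, $\mathrm{Ent}(V_1,\dots,V_{M_l})\le12\cdot4^ln\eta^2$. Lemma 1 gives

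$$
\bar{\mathbb E}\|\pi_i^l-\hat\pi_i\|^2\lesssim4^l\eta^2\tag{9}
$$

for $l\le L$. The same bound holds for $l=L+1$, because $2^L\eta\ge1$.

*Step 3: what the revealed values determine.* Fix $i$ and $l\le L$. For a nonzero $\delta\in\mathcal N-\mathcal N$ and $m\le M_l$, let

$$
\xi_m=\frac{\delta(t_m)\,g_i(t_m)}{a(t_m)\,\hat\pi_i(t_m)}\quad\text{if }V_m\ne\emptyset,\qquad\xi_m=0\quad\text{otherwise}.
$$

These variables are $\mathcal F_i^l$-measurable. Given $(\boldsymbol\pi,T_{1:n})$, they are i.i.d. with mean $\langle\delta,z_i\rangle$ and second moment at most $B^2\|\delta\|^2$.

Let $\hat m(\delta)$ be their average after clipping each to $[-\lambda,\lambda]$, where $\lambda=B\|\delta\|\sqrt{M_l/D}$. Clipping changes the mean by at most $B^2\|\delta\|^2/\lambda=B\|\delta\|\sqrt{D/M_l}$. By Bernstein's inequality, with conditional probability at least $1-2e^{-y}$, the clipped average is within $B\|\delta\|\sqrt{2y/M_l}+2\lambda y/M_l$ of its mean.

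Take $y=2D+x$ and a union bound over the at most $e^{2D}$ choices of $\delta$. The variable

$$
Z=\max_\delta\frac{|\hat m(\delta)-\langle\delta,z_i\rangle|}{\|\delta\|}
$$

then exceeds $C(1+x)\sqrt{D/M_l}$ with probability at most $2e^{-x}$. Therefore

$$\mathbb EZ^2\lesssim D/M_l\le4^{-l}\sigma^2.$$

Let $\tilde z=\mathbb E[z_i|\mathcal F_i^l]$. Since $\hat m(\delta)$ is $\mathcal F_i^l$-measurable, $|\hat m(\delta)-\langle\delta,\tilde z\rangle|\le\|\delta\|\,\mathbb E[Z|\mathcal F_i^l]$. Hence

$$
|\langle\delta,z_i-\tilde z\rangle|\le\|\delta\|\big(Z+\mathbb E[Z|\mathcal F_i^l]\big)\quad\text{for all }\delta\in\mathcal N-\mathcal N.\tag{10}
$$

*Step 4: summing the increments.* The increment $d=\pi_i^{l+1}-\pi_i^l$ satisfies $\mathbb E[d|\mathcal F_i^l]=0$, so $\mathbb E\langle d,z_i\rangle=\mathbb E\langle d,z_i-\tilde z\rangle$. It belongs to $\mathcal D-\mathcal D$, so it is within $2\eta$ of $\mathcal N-\mathcal N$. By (10),

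$$
|\langle d,z_i-\tilde z\rangle|\le(\|d\|+2\eta)\big(Z+\mathbb E[Z|\mathcal F_i^l]\big)+2\eta\|z_i-\tilde z\|.
$$

Average over $i$ and apply Cauchy–Schwarz, using (9) and $\mathbb E\|z_i-\tilde z\|^2\le B^2\sigma^2$. This gives

$$
\bar{\mathbb E}\langle\pi_i^{l+1}-\pi_i^l,z_i\rangle\lesssim(2^l\eta)(2^{-l}\sigma)+\eta\sigma\lesssim\eta\sigma.
$$

By (9) with $l=0$, also $\bar{\mathbb E}\langle\pi_i^0-\hat\pi_i,z_i\rangle\lesssim\eta\sigma$. These $L+2$ terms add up to the right side of (8). Thus $\sigma^2\lesssim(L+2)\eta\sigma$, and $\sigma\lesssim\varphi(\eta)$. ∎

### B.3 Proof of Theorem 2

*Discretization.* The partition in Algorithm 1 exists: approximate a finite net of $\mathcal D$ by simple functions and take the partition they generate. Null cells can be discarded.

Cell-wise averaging preserves convexity and the bounds $1/B$ and $B$. It does not increase covering numbers, and it does not change the law of the cell of $T_i$. For a rule indexed by cells, replacing the densities by their averages changes $\|\Delta_w\|$ by at most $B/n$. Replacing $\mathcal H$ by $F$ changes it by at most $B^2/n$. Both changes are negligible, since $\mathcal I_n\ge n^{-1/2}$.

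Given the covariates, the treatments are independent with densities in $\mathcal D$. So it suffices to bound the minimum of (6) for fixed $x_1,\dots,x_n$. Only finitely many sets $F$ are possible, and fixing a minimizer for each gives a measurable rule.

*Duality.* The tables form a compact convex set, and the expectation in (6) is convex and continuous in the table. Its average under a finitely supported prior on $(\pi_1,\dots,\pi_n)$ is linear in the prior. Under these conditions the minimum over tables and the supremum over priors can be exchanged [15]. It therefore suffices to give a good table for each prior. We take $w_i=1/\hat\pi_i$.

*Chaining.* For $f\in\mathcal H$, let $f^k$ be a nearest point to $(f(x_i))_i$ in a smallest $2^{-k}$-cover in $\ell_\infty$, and let $f^0=0$. Then $(f(x_i))_i=\sum_{k\ge1}(f^k-f^{k-1})$. The set

$$
A_k=\Big\{\frac{f^k-f^{k-1}}{3\cdot2^{-k}}:f\in\mathcal H\Big\}\subset[-1,1]^n
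$$

has at most $\exp(2H_n(2^{-k}))$ elements, and $\Delta_w\le3\sum_k2^{-k}\Delta_{A_k}$. Minkowski's inequality and Lemma 2 give

$$
(\mathbb E\|\Delta_w\|^2)^{1/2}\lesssim\sum_{k\ge1}2^{-k}\varphi\Big(\varepsilon_{\mathcal D}\Big(\frac n{H_n(2^{-k})+\log n}\Big)\Big)\le2\,\mathcal I_n.
$$

The last step holds because the integrand of $\mathcal I_n$ is nonincreasing in $\gamma$. ∎

### B.4 Proof of Theorem 3

The first claim combines Theorems 1 and 2. Under (4), we have $\varepsilon_\Theta(n)\lesssim n^{-1/(2+s)}$ and $\varepsilon_{\mathcal D}(m)\lesssim\min\{1,m^{-1/(2+r)}\}$. By (1), $H_n(\gamma)+\log n\lesssim\gamma^{-p}\log^2n$ for $\gamma\ge1/n$. The argument of $\varphi$ is at least $n^{-1/2}$, so

$$
\mathcal I_n\lesssim\frac1n+\log^2n\int_0^1\min\big\{1,(n\gamma^p)^{-1/(2+r)}\big\}\,d\gamma.
$$

Split the integral at $\gamma=n^{-1/p}$. It is $O(n^{-1/(2+r)})$ if $p<2+r$, $O(n^{-1/p})$ if $p>2+r$, and $O(n^{-1/p}\log n)$ if $p=2+r$. ∎

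### B.5 Conventions for the lower bounds

We take $Y\in\{-1,1\}$, so its conditional law is determined by $\mu$. We use two facts.

First, let a convex symmetric $\mathcal H$ shatter $x_1,\dots,x_K$ at scale $\gamma$, with witnesses $f_\sigma$. The functions $f=(f_\sigma-f_{-\sigma})/2\in\mathcal H$ satisfy $\sigma_kf(x_k)\ge\gamma$. By the separation theorem, their convex hull realizes every vector in $[-\gamma,\gamma]^K$. We may therefore prescribe any measurable values $|\mu(t,x_k)|\le\gamma$. Multilinear interpolation between the vertices of the cube extends them measurably to functions $\mu(t,\cdot)\in\mathcal H$.

Second, suppose that two priors have ADRFs almost surely equal to $\theta_0$ and $\theta_1$, and that the two laws of the sample are at total variation distance $\tau$. Le Cam's argument gives

$$
\text{minimax risk}\ \ge\ \tfrac14\|\theta_0-\theta_1\|^2(1-\tau).\tag{11}
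$$

### B.6 Proof of Theorem 4

*An identity.* Let $K=256n$ and $J=\lceil2\log K\rceil$. Let $j+J\sim\mathrm{Bin}(2J,\frac12)$ and $u=j^2$, so that $\mathbb Eu=J/2$ and $\mathbb Eu^2\le J^2$. Finite differences and partial fractions give, for $0\le m<J$ and $a>0$,

$$
\mathbb E[(-1)^ju^m]=0,\qquad\mathbb E\frac{(-1)^j}{u+a}=\frac{4^{-J}\binom{2J}{J}}{a\prod_{k=1}^J(1+a/k^2)}.\tag{12}
$$

Consequently the function

$$
G=\mathbb E\frac{(-1)^j(1+u)}{\pi_1+u\pi_0}=\frac{\pi_0-\pi_1}{\pi_0^2}\;\mathbb E\frac{(-1)^j}{u+\pi_1/\pi_0}
$$

satisfies $|G|\ge c_1|\pi_0-\pi_1|/\sqrt J$, where $c_1\in(0,1]$ depends only on $B$. Put $\psi=c_1v/(\sqrt JG)$, with $\psi=0$ where $v=0$. Then $|\psi|\le1$.

*Two preliminary priors.* Let $x_1,\dots,x_K$ be shattered at scale $\gamma$. Draw i.i.d. copies $(j_k,u_k)$ of $(j,u)$, put $\Sigma=\sum_k(1+u_k)$, and set

$$
\mathbb P(X=x_k)=\frac{1+u_k}{\Sigma},\qquad\pi(\cdot|x_k)=\frac{\pi_1+u_k\pi_0}{1+u_k}\in\mathcal D,\qquad\mu_*(\cdot,x_k)=\frac{\gamma}{4B}\,\frac{(-1)^{j_k}\psi}{\pi_1+u_k\pi_0}.
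$$

We have $|\mu_*|\le\gamma/4$. The two priors use the responses $+\mu_*$ and $-\mu_*$. By Chebyshev's inequality, the event $E=\{\Sigma\ge KJ/4\}$ has probability at least $1-16/K$.

*Indistinguishability.* Let $\kappa=1/(32J)$, and first take a Poisson number of observations with mean $\kappa\Sigma$. The observations at $x_k$ form a Poisson process on $\mathcal T\times\{\pm1\}$ with intensity

$$
\frac\kappa2\Big(\pi_1(t)+u_k\pi_0(t)\pm y\,\frac{\gamma}{4B}(-1)^{j_k}\psi(t)\Big).
$$

Its total mass is $\kappa(1+u_k)\le J/16$. Under either prior these $K$ processes are independent.

The likelihood of $m$ points is $e^{-\kappa(1+u_k)}/m!$ times the product of their intensities. Expand the exponential and consider its term of order $m'$. The part that depends on the sign $\pm$ is $(-1)^{j_k}$ times a polynomial in $u_k$ of degree at most $m+m'-1$. By (12), it has mean zero when $m+m'\le J$. Under either sign, the remaining terms have total absolute integral at most

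$$
\sum_{m+m'>J}\frac{(J/16)^{m+m'}}{m!\,m'!}=\sum_{l>J}\frac{(J/8)^l}{l!}\le\sum_{l>J}(e/8)^l\le e^{-J}.
$$

So the two Poisson mixtures are within $Ke^{-J}\le1/K$ in total variation.

On $E$ we have $\kappa\Sigma\ge2n$, so there are at least $n$ observations with probability $1-o(1)$. Selecting $n$ of them at random gives an i.i.d. sample. Hence the two mixtures of samples of size $n$ are at distance $o(1)$.

*Placing the ADRF in $\Theta$.* Let $\theta_*$ be the ADRF of $\mu_*$, and let

$$
v_n=\frac{c_1\gamma\,v}{4B\sqrt J\,(1+J/2)},\qquad\text{so that}\qquad\theta_*-v_n=\frac1\Sigma\sum_k(1+u_k)\big(\mu_*(\cdot,x_k)-v_n\big).
$$

At each $t$ the summands are i.i.d. They are centered by the choice of $\psi$, and their second moments are $O(1)$. Thus $\mathbb E[\|\theta_*-v_n\|^2\mathbf 1_E]\lesssim1/(KJ^2)$.

Replace $\pm\mu_*$ by $\pm(\mu_*+v_n-\theta_*)$. At each dose this is a member of $\frac14\mathcal H$ plus a constant of size at most $\frac12$, so it lies in $\mathcal H$. Its ADRF is exactly $\pm v_n\in\Theta$.

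Given the $j_k$, the KL divergence of the modified sample from the original one is at most $2Bn\|\theta_*-v_n\|^2$. By Pinsker's inequality, each mixture moves by $O(1/K+1/J)=o(1)$ in total variation. Now (11) gives $\mathcal R_n\gtrsim\|v_n\|^2\gtrsim\gamma^2\|v\|^2/\log^3n$. ∎

### B.7 Proof of Corollary 1

The upper bounds follow from (5). Theorem 4 with $\gamma\asymp n^{-1/p}$ gives $\mathcal R_n\gtrsim n^{-2/p}/\log^3n$.

For the other term, take $\pi(\cdot|x)=\pi_0$ and $\mu(t,x)=\theta(t)$ with $\theta\in\frac12\Theta$. The KL divergence between two such laws is at most $2B\|\theta-\theta'\|^2$. We apply [14, Theorem 1]: if a family can be covered by $e^{n\epsilon^2}$ KL balls of radius $\epsilon^2$, and its parameter set has an $\epsilon'$-packing of log-cardinality at least $4n\epsilon^2+2\log2$, then its minimax squared error is at least $\epsilon'^2/8$. Both conditions hold with $\epsilon\asymp\epsilon'\asymp n^{-1/(2+s)}$. ∎

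### B.8 Proof of Theorem 5

In both parts we fix an integer $J\ge1$, allow constants to depend on it, and let $J\to\infty$ at the end. If there are $m$ cells, each of probability $\rho$, then

$$
\mathbb P(\text{some cell contains more than }J\text{ observations})\le m(n\rho)^{J+1}.\tag{13}
$$

**Part (a).** *The classes.* For $j\ge1$, cut each half of $I_j=(2^{-j},2^{-j+1}]$ into $m_j=\lceil2^{jr/2}/j\rceil$ equal pieces. Let $\mathcal D$ consist of the densities with values in $[\frac12,\frac32]$ that are constant on every piece. Let $\Theta$ consist of the functions with values in $[-1,1]$ that are constant on each half of every $I_j$.

To cover these classes, ignore the intervals beyond an index $j_0$ with $2^{-j_0}\asymp\eta^2$, and round the other values to precision of order $\eta$. This gives $\log N(\mathcal D,\eta)\lesssim j_0\sum_{j\le j_0}m_j\lesssim\eta^{-r}$ and $\log N(\Theta,\eta)\lesssim j_0^2$.

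*Matching moments.* Let $K=J+1$, and let $X$ be uniform on $K$ points shattered at some scale $\gamma>0$. On $O=(\frac12,\frac32)^K\times(-\frac\gamma2,\frac\gamma2)^K$, define

$$\Psi(u,y)=\frac1K\sum_k\frac{y_k}{u_k}.$$

We claim that no nonzero polynomial $P$ of degree at most $J$ vanishes on $O\cap\{\Psi=0\}$. If one did, substituting $y_1=-u_1\sum_{k>1}y_k/u_k$ would give a rational function that vanishes on an open set, hence identically. The polynomial $Q=\sum_ky_k\prod_{l\ne k}u_l$ is irreducible, since it is linear in $y$ with coprime coefficients. By Gauss's lemma $Q$ would divide $P$, which is impossible because $\deg Q=K>J$.

Map each point of $O$ to its vector of nonconstant monomials of degree at most $J$. By the claim, some finite subset of $O\cap\{\Psi=0\}$ is mapped to the vertices of a full-dimensional simplex. Replacing $y$ by $y+\alpha u$ moves these points to $\{\Psi=\alpha\}$. For small $\alpha>0$, they remain in $O$ and the new simplex contains the barycenter of the old one. We thus obtain two laws on $O$ with equal moments up to degree $J$, one supported on $\{\Psi=0\}$ and the other on $\{\Psi=\alpha\}$.

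*The priors.* Fix $j$, and pair the pieces in the left and right halves of $I_j$ into $m_j$ cells. For each cell draw $(u,y)$ independently, using the first law under one prior and the second law under the other. At $x_k$, set

- $\pi=u_k$ and $\mu=y_k/u_k$ on the left piece;
- $\pi=2-u_k$ and $\mu=0$ on the right piece;
- $\pi=1$ and $\mu=0$ outside $I_j$.

The ADRF is $0$ under the first prior. Under the second it is $\alpha$ times the indicator of the left half of $I_j$. Both lie in $\Theta$.

Each cell has probability $2^{-j}/m_j$ whatever its parameter, and the density of an observation in it is affine in $(u,y)$. So the two mixtures agree on the event that every cell contains at most $J$ observations. Choose the least $j$ for which the bound (13) is at most $\frac12$. Then $2^{-j}=n^{-2/(2+rJ/(J+1))-o(1)}$, and (11) gives $\mathcal R_n\gtrsim2^{-j}$.

**Part (b).** Fix a nonzero smooth function $\delta$ with compact support in $(0,1)^q$, with $\int\delta=0$ and $|\delta|\le\frac12$. Cut $[0,1]^q$ into cubes of side $h$, and let $\delta_b$ be the copy of $\delta$ rescaled to cube $b$, with the same height. Let $\gamma=c_0h^\beta$, and let $X$ be uniform on $K\asymp\gamma^{-p}$ points shattered at scale $\gamma$.

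For each cell $(k,b)$, draw $j\sim\mathrm{Bin}(J,\frac12)$ independently, and on that cell set

$$
\pi=1+\frac jJ\delta_b,\qquad\mu=\pm\gamma(-1)^j\frac{\delta_b}{\pi}.
$$

The sign distinguishes the two priors. We have $|\mu|\le\gamma$, and for small $c_0$ every curve $\mu(\cdot,x_k)$ lies in the unit $\beta$-Hölder ball.

Each cell has probability $h^q/K$. For at most $J$ observations in a cell, the part of the likelihood that depends on the sign is $(-1)^j$ times a polynomial in $j$ of degree less than $J$. It therefore has mean zero. By (13), the two mixtures are within total variation $\frac12$ for a suitable $h$ with $Kh^{-q}\asymp n^{1+1/J}$.

The prior mean of the ADRF is $\pm\bar\theta$, where $\bar\theta=\gamma\,G(\delta_b)$ on cube $b$ and

$$G(z)=z\,\mathbb E\frac{(-1)^j}{1+jz/J}.$$

The function $G$ is rational and nonzero, since it has poles. Hence $\|\bar\theta\|=c_J\gamma$ with $c_J>0$. By independence over $k$, $\mathbb E\|\theta\mp\bar\theta\|^2\le\gamma^2/K$.

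Apply the argument of (11) to the targets $\pm\bar\theta$, and use $\|\hat\theta-\theta\|^2\ge\frac12\|\hat\theta\mp\bar\theta\|^2-\|\theta\mp\bar\theta\|^2$. For large $n$, the minimax risk is at least

$$
\frac{c_J^2\gamma^2}4-\frac{\gamma^2}K\ \gtrsim\ n^{-2(1+1/J)/(p+q/\beta)}.\qquad∎
$$
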